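# A Capacity Integral Governs Flow Detection on Every Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonnegative leaking flow on a rooted tree is observed in Gaussian noise of known level. We determine how large the flow must be to be distinguished from zero, for every finite tree, every noise level and every bound on the root flow. Up to factors that depend only on the error probability, the fourth power of the minimax detection radius is an integral of capacities of the tree. An explicit deterministic test attains this radius.

When the root bound is at least the noise level, the squared radius of an $N$-vertex tree, in units of the noise variance, ranges from order $1$ for the star to order $N^{1/4}$ for parallel arms. The brooms that beat the star in least-squares estimation are harder than the star for detection. With no root bound and a fixed error probability at most $1/10$, the likelihood-ratio test loses at most a factor of order $\sqrt{\log N}$ in squared radius, and some trees force this loss.

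## 1 The model and the detection radius

Fix a tree $T$ with $N$ vertices and root $o$. A vector $\mu\in\mathbb R^N$ is a *flow* if the leak $s_u=\mu_u-\sum_{v\in\mathrm{ch}(u)}\mu_v$ is nonnegative at every vertex. The flows form the cone $C_T$ of Chatterjee and Lafferty [1]. Let $p_u$ be the indicator of the path from $o$ to $u$, endpoints included, and put

$$|u|=\|p_u\|^2,\qquad r(u,v)=\langle p_u,p_v\rangle,\qquad H=\max_u|u|.$$

We call $|u|$ the *level* of $u$. The root has level one, and $r(u,v)$ is the level of the last common ancestor of $u$ and $v$. Every flow satisfies $\mu=\sum_u s_up_u$ and $\mu_o=\sum_u s_u$.

The data are $Y=\mu+\sigma G$, with $G\sim N(0,I_N)$ and $\sigma>0$ known. Given $V\in(0,\infty]$ and $\rho>0$, a test $\psi:\mathbb R^N\to\{0,1\}$ has error

$$\operatorname{err}(\psi,\rho)=\mathbb P_0(\psi=1)+\sup\left\{\mathbb P_\mu(\psi=0):\mu\in C_T,\ \mu_o\le V,\ \|\mu\|^2\ge\rho\right\},$$

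where an empty supremum is zero. For a fixed $\eta\in(0,1)$, the *squared minimax detection radius* is

$$\rho_T(V,\sigma)=\inf\{\rho>0:\operatorname{err}(\psi,\rho)\le\eta\text{ for some }\psi\}.\tag{1}$$

Lafferty [2, p. 766] asked whether the path and the star are the two extremes of flow estimation. For least squares neither is: parallel arms are worse than the path [1, Theorem 2.12], and Ferudun [3] showed that the star is worse than certain brooms. In both comparisons the larger risk occurs at $\mu=0$, where the estimator reports a large flow although none is present. The radius (1) measures how much of this confusion no procedure can avoid. Wang [4] has determined the minimax estimation risk on every tree. We do the same for detection.

Put $b=\min\{1,V/\sigma\}$. For $0<t\le b^2H^2$ and a measure $\nu$ on $T$, define

$$K_t(u,v)=r(u,v)\exp\left(\frac{t\,r(u,v)}{|u||v|}\right),\qquad \mathcal E_t(\nu)=\sum_{u,v}K_t(u,v)\nu(u)\nu(v).$$

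Let $\mathcal E_t^*$ be the minimum of $\mathcal E_t$ over probability measures on $U_t=\{u:b|u|\ge\sqrt t\}$. This is a quadratic program with at most $N$ variables, and it is convex by the Schur product theorem. The truncated capacity and its integral are

$$c(t)=\min\{b^2,1/\mathcal E_t^*\},\qquad D_T(b)=\int_0^{b^2H^2}c(t)\,dt.\tag{2}$$

**Theorem 1.** *For every finite rooted tree, every $\sigma>0$, every $V\in(0,\infty]$ and every $\eta\in(0,1)$,*

$$10^{-7}(1-\eta)^4\,\sigma^2\sqrt{D_T(b)}\ \le\ \rho_T(V,\sigma)\ \le\ 10^5\eta^{-1}\,\sigma^2\sqrt{D_T(b)}.\tag{3}$$

*The upper bound is attained by the deterministic test (12). Once its weights, which do not depend on $Y$, have been computed, the test takes $O(N\log(2H))$ arithmetic operations and evaluations of the exponential.*

To interpret (2), note that the path flow $(\sqrt t/|u|)p_u$ carries squared norm $\sqrt t$ per unit of root flow. The number $\sqrt{c(t)}$ plays the role of the root flow that can be hidden on randomly placed paths of this kind. The theorem says that the contributions of the different scales $t$ add in squares, and that no other flow hides better by more than a constant factor.

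From now on, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend at most on $\eta$. Let $n_i$ be the number of vertices at level $i$. Call $T$ *level-regular* if vertices at the same level have equally many children.

**Theorem 2.** *(a) Let $N\ge2$, and let $S_N$ be the star rooted at its hub. For all $V$ and $\sigma$, with $T$ ranging over the $N$-vertex trees,*

$$\min_T\rho_T\asymp\rho_{S_N}\asymp\sigma^2b^2,\qquad \max_T\rho_T\asymp\sigma^2\min\{b^2N,(b^2N)^{1/4}\}.\tag{4}$$

*(b) If $T$ is level-regular and $V\ge\sigma$, then*

$$\frac{\rho_T^2}{\sigma^4}\asymp\sum_{k=1}^H\Big(\sum_{i=1}^k\frac1{n_i}\Big)^{-1}+H^2\int_0^1\Big(\sum_{i=1}^H\frac{e^{\beta i}}{n_i}\Big)^{-1}d\beta.\tag{5}$$

As in [3], the broom $B(h,m)$ is a trunk of $h$ vertices, starting at the root, followed by $m$ leaves. The tree $A(m,\ell)$ is a root carrying $m$ arms of $\ell$ vertices. For $V\ge\sigma$, formula (5) gives the following rates.

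| Tree | Order of $\rho_T/\sigma^2$ |
|---|---|
| Star | $1$ |
| Broom $B(h,m)$ | $\sqrt{\log(h+1)}$ |
| Path, $N\ge2$ | $\sqrt{\log N}$ |
| Complete $d$-ary tree, $d\ge2$ | $H$ |
| Arms $A(m,\ell)$ | $\big[m\log(1+\ell/m)+\ell\min\{\ell,\log(1+m/\ell)\}\big]^{1/2}$ |

The brooms of [3] have $h=\lceil\sqrt{\log N}\rceil$. Their squared radius exceeds that of the star by a factor of order $\sqrt{\log\log N}$, so detection reverses the comparison in [3].

The likelihood-ratio test rejects when the least-squares estimate $\Pi_{C_T}Y$ is large. Define $\rho_T^{\rm LR}$ by (1) with $V=\infty$, allowing only the tests $\mathbf 1\{\|\Pi_{C_T}Y\|^2\ge z\}$, $z\ge0$.

**Theorem 3.** *Let $0<\eta\le1/10$. Every $N$-vertex tree satisfies*

$$\rho_T^{\rm LR}\lesssim\sqrt{\log(eN)}\;\rho_T(\infty,\sigma).\tag{6}$$

*The reverse inequality holds along a sequence of trees with $N\to\infty$.*

Rescaling lets us take $\sigma=1$ in all proofs. We abbreviate $D=D_T(b)$.

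## 2 Two tree facts and a measure on paths

One measure on path flows will supply both the test and the least favourable signals. We first record two facts about trees. Throughout we use the inequality $r(u,v)\ge\min\{r(u,y),r(y,v)\}$, valid for any three vertices.

**Lemma 4.** *(i) If $\mu$ is a flow and $\phi_u=\langle\mu,p_u\rangle$, then*

$$\|\mu\|^2=\sum_us_u\phi_u,\qquad \phi_u\le|u|\mu_o,\qquad \phi_v\ge\frac{r(u,v)}{|u|}\,\phi_u .$$

*(ii) Let $g\ge0$ be nondecreasing and let $w_j=2^jw_0>0$. Suppose that finitely many nonnegative measures $\nu_j$, $j\ge0$, satisfy $\sum_vg(r(u,v))\nu_j(v)\le1$ for all $u\in\operatorname{supp}\nu_j$. Then $\nu=\sum_jw_j\nu_j$ satisfies*

$$\sum_{u,v}g(r(u,v))\nu(u)\nu(v)\le4\sum_jw_j^2\,\nu_j(T).$$

*Proof.* (i) The identity follows from $\mu=\sum_u s_up_u$. A flow is nonnegative and nonincreasing along the path from $o$ to $u$. This gives the second statement. It also shows that the first $r(u,v)$ entries on that path sum to at least $r(u,v)\phi_u/|u|$. These entries all occur in $\phi_v$.

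(ii) The hypothesis extends to every vertex $u$. Indeed, if $\nu_j\ne0$ and $u^*\in\operatorname{supp}\nu_j$ maximizes $r(u,u^*)$, then $r(u^*,v)\ge r(u,v)$ for all $v\in\operatorname{supp}\nu_j$. By symmetry, the double sum is therefore at most

$$2\sum_j\sum_{k\le j}w_jw_k\,\nu_j(T)\le4\sum_jw_j^2\,\nu_j(T).\qquad\square$$

The function $c$ is nonincreasing, since $K_t$ grows and $U_t$ shrinks with $t$. Extend it by zero for $t>b^2H^2$. For $t\le H\min\{1,b^2H\}$, a point mass at level $H$ shows that $\mathcal E_t^*\le eH$. Together with $c\le b^2$, this gives

$$e^{-1}\min\{1,b^2H\}^2\le D\le b^4H^2.\tag{7}$$

Set

$$w_j=2^j\frac{\sqrt D}{2b},\qquad t_j=w_j^2,$$

and let $j$ range over the nonnegative integers with $w_j\le bH$. By (7), there is at least one such index, and there are at most $3+\log_2H$. Put $\Delta=\sum_jt_jc(t_j)$. Comparison with the integral gives $\frac34\Delta\le D\le b^2t_0+3\Delta$. Since $b^2t_0=D/4$,

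$$D/4\le\Delta\le4D/3.\tag{8}$$

Let $\pi_j$ attain $\mathcal E^*_{t_j}$, and put $\nu_j=c(t_j)\pi_j$. The first-order conditions say that $\sum_vK_{t_j}(u,v)\pi_j(v)\ge\mathcal E^*_{t_j}$ on $U_{t_j}$, with equality on the support of $\pi_j$. If $j\ge2$, then $c(t_j)\le D/t_j\le b^2/4$, and so $c(t_j)=1/\mathcal E_{t_j}^*$. Hence

$$\sum_vK_{t_j}(u,v)\nu_j(v)\ \begin{cases}\le1&\text{for all } j\text{ and }u\in\operatorname{supp}\nu_j,\\ \ge1&\text{for }j\ge2\text{ and }u\in U_{t_j}.\end{cases}\tag{9}$$

Fix $0<\kappa\le1/4$. For $v\in U_{t_j}$ define

$$a_{jv}=\frac{w_j}{|v|}\le b,\qquad x_{jv}=\kappa a_{jv}p_v,\qquad \lambda_{jv}=\frac{w_j\nu_j(v)}{\kappa a_{jv}}.$$

Let $\lambda=\sum_{j,v}\lambda_{jv}\delta_{x_{jv}}$. Each of its atoms is a flow with root value at most $b$.

Write $L_x(y)=\exp(\langle x,y\rangle-\|x\|^2/2)$. For a finitely supported measure $\Lambda$ on $C_T$, the variable $\int(L_x(G)-1)\,d\Lambda(x)$ has mean zero and variance

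$$J(\Lambda)=\iint\big(e^{\langle x,x'\rangle}-1\big)\,d\Lambda(x)\,d\Lambda(x').$$

The integrand is nonnegative, so restricting $\Lambda$ cannot increase $J$.

**Lemma 5.** *The measure $\lambda$ satisfies*

$$\int x_o\,d\lambda\le3b\sqrt D,\qquad \int\|x\|^2d\lambda\ge\frac{\kappa D}4,\qquad J(\lambda)\le27D.\tag{10}$$

*Proof.* The first integral equals $\sum_jw_jc(t_j)\le\Delta/w_0$, and the second equals $\kappa\Delta$. Both bounds follow from (8).

For the third, write $v\succeq y$ when $p_v(y)=1$. The inequalities $(e^{zr}-1)/z\le\sum_{i=1}^re^{zi}$ and $aa'\le(a^2+a'^2)/2$ give

$$J(\lambda)\le\sum_y\Big(\sum_j\sum_{v\succeq y}w_j\nu_j(v)\,e^{\kappa^2a_{jv}^2|y|/2}\Big)^2.$$

For $i\in\mathbb Z$, let $\nu_{j,i}$ be the restriction of $\nu_j$ to the vertices with $2^i\le a_{jv}<2^{i+1}$. Put

$$f_i(y)=\sum_j\sum_{v\succeq y}w_j\nu_{j,i}(v),\qquad f=\sum_if_i.$$

Fix $y$ and let $z_i=4^i|y|$. Since $\kappa\le1/4$, the inner sum above is at most $\sum_if_i(y)e^{z_i/8}$. The terms with $z_i\le1$ contribute at most $e^{1/8}f(y)$. For the others, apply Cauchy–Schwarz with

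$$\sum_{i:z_i>1}e^{-3z_i/4}\le\sum_{n\ge0}e^{-3\cdot4^n/4}<1.$$

It follows that

$$J(\lambda)\le3\sum_yf(y)^2+2\sum_i\sum_yf_i(y)^2e^{4^i|y|}.\tag{11}$$

By (9), Lemma 4(ii) applies to the measures $\nu_j$ with $g(r)=r$. It gives $\sum_yf(y)^2\le4\Delta$.

For fixed $i$, the lemma also applies to the measures $\nu_{j,i}$ with $g(r)=re^{4^ir}$, because $g(r(u,v))\le K_{t_j}(u,v)$ when $u,v\in\operatorname{supp}\nu_{j,i}$. It gives

$$\sum_yf_i(y)^2e^{4^i|y|}\le4\sum_jt_j\,\nu_{j,i}(T).$$

These bounds sum over $i$ to $4\Delta$. Thus (11) is at most $20\Delta\le27D$. $\square$

## 3 The upper bound

Take $\kappa=\sqrt{\eta/128}$ and define

$$W(y)=\sum_{j,v}\lambda_{jv}\big(L_{x_{jv}}(y)-1\big),\qquad \psi(Y)=\mathbf 1\Big\{W(Y)>\frac{\sqrt D}\kappa\ \text{ or }\ Y_o>\frac1\kappa\Big\}.\tag{12}$$

One pass down the tree computes all path sums $\langle p_v,Y\rangle$, and $W$ has at most $N(3+\log_2H)$ terms. This proves the operation count in Theorem 1. By (10) and Chebyshev's inequality,

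$$\mathbb P\big(|W(G)|>\sqrt D/\kappa\big)\le27\kappa^2,\qquad \mathbb P_0(\psi=1)\le28\kappa^2.\tag{13}$$

Under an alternative, the variance of $W$ can be too large to be useful. We bound the contribution of each leak separately, using the next lemma. Its proof cuts each path at a level beyond which a variance bound is available.

**Lemma 6.** *For $j\ge2$ and $u\in U_{t_j}$, let*

$$Z_{ju}=\sum_v\nu_j(v)\,r(u,v)\exp\Big(\frac{2t_j\,r(u,v)}{|u||v|}\Big)L_{x_{jv}}(G).$$

*Then $\mathbb P(Z_{ju}<1/9)\le36\kappa^2$.*

*Proof.* Drop the index $j$, and write $r_v=r(u,v)$. In this notation $K(v,v')=r(v,v')e^{a_va_{v'}r(v,v')}$. Let $\pi$ be the probability measure proportional to $\nu(v)K(u,v)$. The second line of (9) gives

$$\pi(v)\le\nu(v)\,r_v\,e^{a_ua_vr_v}.\tag{14}$$

For $v\in\operatorname{supp}\nu$, set $k_v=\lceil r_v|v|/|u|\rceil\le|v|$. Since $a_v|v|=a_u|u|$ and $a_v\le1$,

$$a_ur_v\le a_vk_v,\qquad a_v^2k_v\le a_ua_vr_v+1.\tag{15}$$

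Split $p_v=q_v+q_v'$, where $q_v$ is the indicator of the first $k_v$ vertices on the path from $o$ to $v$. Then $L_{x_v}(G)=M_vM_v'$, where

$$M_v=L_{\kappa a_vq_v}(G),\qquad M_v'=L_{\kappa a_vq_v'}(G).$$

For each $v$, these two factors are independent and have mean one.

Consider $X=\sum_v\pi(v)M_v'$, which has mean one. By symmetry,

$$\operatorname{Var}X\le2\sum_v\pi(v)\sum_{v':\,r_{v'}\le r_v}\pi(v')\big(e^{\kappa^2a_va_{v'}\langle q_v',q_{v'}'\rangle}-1\big).$$

Take a pair with a nonzero summand, and let $R=r(v,v')$. Then $0<\langle q_v',q_{v'}'\rangle\le R-k_v$. Also $R\ge\min\{r_v,r_{v'}\}=r_{v'}$, and $a_ur_{v'}\le a_ur_v\le a_vk_v$ by (15). Hence (14) gives

$$\pi(v')\le\nu(v')\,R\,e^{a_va_{v'}k_v}.$$

Since $e^{\kappa^2z}-1\le\kappa^2e^z$ for $z\ge0$, the summand is at most $\kappa^2\nu(v')K(v,v')$. By the first line of (9), the inner sum is at most $\kappa^2$. Thus $\operatorname{Var}X\le2\kappa^2$ and $\mathbb P(X<3/4)\le32\kappa^2$.

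Next write $M_v=\exp(\kappa\sqrt{z_v}\,\xi_v-\kappa^2z_v/2)$, where $z_v=a_v^2k_v$ and $\xi_v$ is standard normal. If $\xi_v\ge-1/\kappa$, then (15) gives

$$M_v\ge e^{-\sqrt{z_v}-z_v/2}\ge e^{-1/2-z_v}\ge e^{-3/2}e^{-a_ua_vr_v}.$$

The variable $X'=\sum_v\pi(v)M_v'\mathbf 1\{\xi_v<-1/\kappa\}$ has mean at most $\kappa^2$, because $M_v'$ is independent of $\xi_v$. So $\mathbb P(X'>1/4)\le4\kappa^2$. Outside the two exceptional events, (14) yields

$$Z_{ju}\ge\sum_v\pi(v)e^{a_ua_vr_v}M_vM_v'\ge e^{-3/2}(X-X')\ge\tfrac12e^{-3/2}>\tfrac19.\qquad\square$$

Now let $\mu$ be a flow with $\mu_o\le V$ and $\|\mu\|^2\ge600\sqrt D/\kappa^2$. If $\mu_o>2/\kappa$, the root clause of (12) rejects with probability at least $1-\kappa^2$. We may therefore assume that

$$\mu_o\le\min\{V,2/\kappa\}\le2b/\kappa.$$

Using $e^z-1\ge ze^{z/2}$ for $z\ge0$, and then $\phi_v=\sum_us_ur(u,v)$, we obtain

$$\begin{aligned}W(\mu+G)-W(G)&=\sum_{j,v}\lambda_{jv}\big(e^{\kappa a_{jv}\phi_v}-1\big)L_{x_{jv}}(G)\\&\ge\sum_us_u\sum_{j,v}w_j\nu_j(v)\,r(u,v)\,e^{\kappa a_{jv}\phi_v/2}L_{x_{jv}}(G).\end{aligned}\tag{16}$$

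All terms in the last sum are nonnegative.

Call $u$ *heavy* if $\phi_u\ge8\sqrt D/(\kappa b)$. The other vertices contribute at most $16\sqrt D/\kappa^2$ to $\|\mu\|^2=\sum_us_u\phi_u$. Thus the heavy vertices contribute at least $\|\mu\|^2/2$.

For heavy $u$, choose $j=j(u)\ge2$ with

$$\kappa\phi_u/8<w_j\le\kappa\phi_u/4.$$

By Lemma 4(i), $w_j\le\kappa|u|\mu_o/4\le b|u|$. So $j$ is one of our indices and $u\in U_{t_j}$. The same lemma gives

$$\frac{\kappa a_{jv}\phi_v}2\ge\frac{\kappa w_j\phi_u\,r(u,v)}{2|u||v|}\ge\frac{2t_j\,r(u,v)}{|u||v|}.$$

Keeping only the index $j(u)$ in (16), we find

$$W(\mu+G)-W(G)\ge\frac\kappa8\sum_{u\text{ heavy}}s_u\phi_u\,Z_{j(u),u}.$$

Give each heavy vertex the weight $s_u\phi_u$. By Lemma 6 and Markov's inequality, with probability at least $1-72\kappa^2$ the vertices with $Z_{j(u),u}\ge1/9$ carry at least half of the total weight. On that event,

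$$W(\mu+G)-W(G)\ge\frac{\kappa\|\mu\|^2}{288}>\frac{2\sqrt D}\kappa.$$

With (13), this gives $\mathbb P_\mu(\psi=0)\le99\kappa^2$. The two errors sum to at most $127\kappa^2<\eta$. Since $600/\kappa^2\le10^5/\eta$, the upper bound in (3) follows.

## 4 The lower bound

We draw path flows from $\lambda$, either singly or as a Poisson process. A Poisson sum can have infinite chi-square divergence from the null, so we bound its total variation distance directly.

**Lemma 7.** *Let $\Lambda$ be a finitely supported measure on $C_T$. Let $\mu$ be the sum of the points of a Poisson process with intensity $\Lambda$, independent of $G$. Then*

$$d_{\rm TV}(\mu+G,G)\le\tfrac12\sqrt{J(\Lambda)}.$$

*Proof.* Let $P_s$ be the law of $\mu+G$ when the intensity is $s\Lambda$. Convolution contracts total variation, so $d_{\rm TV}(P_{s+s'},P_s)\le d_{\rm TV}(P_{s'},P_0)$. Hence $d_{\rm TV}(P_1,P_0)\le n\,d_{\rm TV}(P_{1/n},P_0)$.

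At intensity $\Lambda/n$, two or more points occur with probability $O(n^{-2})$. Therefore, in $L^1(P_0)$,

$$\frac{dP_{1/n}}{dP_0}=1+\frac1n\int(L_x-1)\,d\Lambda(x)+O(n^{-2}).$$

Let $n\to\infty$ and apply Cauchy–Schwarz. $\square$

Take $\kappa=1/4$ and $\Lambda=\lambda/(6\sqrt D)$. By Lemma 5,

$$J(\Lambda)\le1,\qquad\int x_o\,d\Lambda\le b,\qquad Q_0:=\int\|x\|^2d\Lambda\ge\frac{\sqrt D}{96}.$$

Put $\gamma=(1-\eta)/11$ and $z=\gamma^2Q_0$. We show that every test has error greater than $\eta$ at $\rho=\gamma^4Q_0$. For any random flow $\mu$ independent of $G$,

$$\operatorname{err}(\psi,\rho)\ge1-d_{\rm TV}(\mu+G,G)-\mathbb P\big(\mu_o>V\text{ or }\|\mu\|^2<\rho\big).\tag{17}$$

*Case 1: some $s\ge z$ satisfies $\Lambda\{\|x\|^2\ge s\}\ge(z/s)^2$.* Put $\tau=z/s\le1$. Let $X,X'$ be independent draws from the normalized restriction of $\Lambda$ to this set. Then

$$\mathbb Ee^{\langle X,X'\rangle}\le1+\tau^{-4}\le e^{4/\tau}.$$

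The flow $\mu=\gamma\sqrt\tau X$ has $\mu_o\le b\le V$ and $\|\mu\|^2\ge\gamma^2z=\rho$. By Jensen's inequality, the chi-square divergence of $\mu+G$ from $G$ is

$$\mathbb Ee^{\gamma^2\tau\langle X,X'\rangle}-1\le e^{4\gamma^2}-1\le16\gamma^2.$$

So $d_{\rm TV}(\mu+G,G)\le2\gamma$, and (17) is at least $1-2\gamma>\eta$.

*Case 2: there is no such $s$.* Integrating the tail gives

$$\int_{\|x\|^2\ge z}\|x\|^2d\Lambda\le z+\int_z^\infty(z/s)^2ds=2z\le Q_0/2.$$

Take a Poisson process whose intensity is $\gamma\Lambda$ restricted to $\{\|x\|^2<z\}$. Let $\mu$ be the sum of its points, and let $Q$ be the sum of their squared norms. Flows have nonnegative inner products, so $\|\mu\|^2\ge Q$. Moreover $\mathbb EQ\ge\gamma Q_0/2\ge2\rho$ and $\operatorname{Var}Q\le z\,\mathbb EQ$. Chebyshev's inequality gives

$$\mathbb P(\|\mu\|^2<\rho)\le\frac{4z}{\mathbb EQ}\le8\gamma.$$

Since $\mathbb E\mu_o\le\gamma b$, we also have $\mathbb P(\mu_o>V)\le\gamma$. Lemma 7 bounds the total variation distance by $\gamma/2$. Thus (17) is at least $1-10\gamma>\eta$.

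In both cases $\rho_T\ge\gamma^4\sqrt D/96\ge10^{-7}(1-\eta)^4\sqrt D$. This finishes the proof of Theorem 1.

## 5 The easiest and hardest trees

In this section and the next, $q$ ranges over the powers of two with $1\le q\le H$. Put

$$\Gamma_q=\{u:q\le|u|<2q\},\qquad \underline n_q=\min_{q/2\le i\le q}n_i.$$

**Lemma 8.** *If $\nu$ is a nonnegative measure supported on levels at most $d$, then*

$$\nu(T)^2\le\mathcal E_t(\nu)\sum_{q\le d}\frac{2\underline n_q}q\,e^{-t/(8q)}.\tag{18}$$

*Proof.* Group the vertices of $\Gamma_q$ by their ancestor at a level attaining $\underline n_q$. Two vertices in one group have $K_t\ge(q/2)e^{t/(8q)}$. There are at most $\underline n_q$ groups, so

$$\mathcal E_t(\nu)\ge\sum_q\nu(\Gamma_q)^2\,\frac{q\,e^{t/(8q)}}{2\underline n_q}.$$

Cauchy–Schwarz gives (18). $\square$

*Proof of Theorem 2(a).* By (7), every tree has $D\ge b^4/e$, and the star has $D\le4b^4$. This proves the statement about the minimum.

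For the maximum, (7) gives $D\le b^4N^2$. Also $\underline n_q\le2N/q$, so (18) gives

$$c(t)\le\sum_q\min\{b^2,4Nq^{-2}e^{-t/(8q)}\}.$$

Since $\int_0^\infty\min\{1,xe^{-s}\}\,ds\le2\log(1+x)$,

$$D\le16b^2\sum_qq\log\Big(1+\frac{4N}{b^2q^2}\Big)\lesssim b\sqrt N.$$

The last step follows by splitting the dyadic sum at $q=\sqrt N/b$.

If $b^2N\le16$, the path attains the bound in (4), by (7). Otherwise take $m=\lfloor b\sqrt N/2\rfloor$ and $\ell=\lfloor\sqrt N/b\rfloor$, and add leaves at the root of $A(m,\ell)$ until it has $N$ vertices. For $t\le\ell$, the tips of the arms lie in $U_t$. The uniform measure on them has energy at most $e(1+\ell/m)\le5e/b^2$. Hence $D\ge\ell b^2/(5e)\gtrsim b\sqrt N$. Theorem 1 now gives (4). $\square$

*Proof of Theorem 2(b).* Here $b=1$, and $c(t)=1/\mathcal E_t^*$ because $K_t\ge1$. Write

$$R_k=\sum_{i=1}^k\frac1{n_i},\qquad R(\beta)=\sum_{i=1}^H\frac{e^{\beta i}}{n_i}.$$

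Two independent uniform vertices at level $k$ satisfy $\mathbb P(r\ge i)=1/n_i$ for $i\le k$. For $k-1<t\le k$, this uniform measure has energy at most $eR_k$. For $t=\beta H^2/2$, the uniform measure on level $H$ has energy at most $R(\beta)$, since $re^{\beta r/2}\le\sum_{i=1}^re^{\beta i}$. Thus $D$ is at least a constant times each term in (5).

Conversely, let $1\le t\le H^2$, $k=\min\{H,\lfloor t\rfloor\}$ and $\beta=t/(16H^2)$. We claim that every probability measure $\pi$ on $T$ satisfies

$$\mathcal E_t(\pi)\gtrsim\sum_{i=1}^k\frac{e^{\beta i}}{n_i}.\tag{19}$$

Let the integer $d$ be a median of $|u|$ under $\pi$. Since $K_t(u,v)\ge\sum_{i\le r(u,v)}e^{\beta i}$, Cauchy–Schwarz on each level gives

$$\mathcal E_t(\pi)\ge\sum_ye^{\beta|y|}\,\pi\{v:v\succeq y\}^2\ge\frac14\sum_{i\le d}\frac{e^{\beta i}}{n_i}.$$

Next apply (18) to the restriction of $\pi$ to levels at most $d$. The sequence $n_i$ is nondecreasing, and $\sum_qq^{-1}e^{-t/(16q)}\lesssim1/t$. Therefore

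$$\mathcal E_t(\pi)\gtrsim\frac{t\,e^{t/(16d)}}{n_d}\ge\sum_{d<i\le k}\frac{e^{\beta i}}{n_i}.$$

Adding the two bounds proves (19).

Consequently $c(t)\lesssim1/R_{\lfloor t\rfloor}$ on $[1,H]$, and $c(t)\lesssim1/R(t/(16H^2))$ on $[H,H^2]$. Also $c\le1=1/R_1$ on $(0,1]$. Integration and Theorem 1 give (5). $\square$

We now check the table. For $B(h,m)$, we have $R_k\asymp k$ and $R(\beta)\ge he^{\beta h/2}$, so (5) has order $\log(h+1)$. The star and the path are the cases $h=1$ and $m=1$. For a complete $d$-ary tree, $R(\beta)\lesssim1$ when $\beta\le1/2$, so (5) has order $H^2$.

For $A(m,\ell)$, we have $R_k=1+(k-1)/m$, so the first term of (5) has order $m\log(1+\ell/m)$. For $0\le\beta\le1$,

$$1+\frac\ell m e^{\beta\ell/2}\le R(\beta)\le e\Big(1+\frac\ell me^{\beta\ell}\Big).$$

The integral in (5) thus has order $\min\{1,\ell^{-1}\log(1+m/\ell)\}$, which gives the last row.

## 6 The price of least squares

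The proof of Theorem 3 uses one outside result. For a closed convex cone $C\ne\{0\}$, put

$$\omega=\mathbb E\|\Pi_CG\|,\qquad\omega'=\max\Big\{0,\inf_{x\in C,\ \|x\|=1}\langle x,\mathbb E\Pi_CG\rangle\Big\}.$$

Wei, Wainwright and Guntuboyina [5, Theorem 1] prove that, for $0<\eta\le1/10$ and $\sigma=1$, the squared radius of the likelihood-ratio test of $\{0\}$ against $C$ satisfies

$$\rho^{\rm LR}\asymp\min\{\omega,(\omega/\omega')^2\}.\tag{20}$$

We apply this with $C=C_T$ and $b=1$.

*The upper bound.* We have $\Gamma_q\subset U_q$, and $K_q(u,v)\le e\,r(u,v)$ for $u,v\in\Gamma_q$. Given a flow $\mu$, let $\mu^{(q)}=\sum_{u\in\Gamma_q}s_up_u$. The definition of $c(q)$ gives

$$\Big(\sum_{u\in\Gamma_q}s_u\Big)^2\le e\,c(q)\,\|\mu^{(q)}\|^2.$$

Moreover $\sum_q\|\mu^{(q)}\|^2\le\|\mu\|^2$ and $\sum_qq\,c(q)\le2D$. By Cauchy–Schwarz,

$$\sum_us_u\sqrt{|u|}\le\sum_q\sqrt{2e\,q\,c(q)}\;\|\mu^{(q)}\|\le\sqrt{4eD}\,\|\mu\|.$$

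Let $M=\max\{0,\max_u\langle G,p_u\rangle/\sqrt{|u|}\}$. Then $\langle G,\mu\rangle\le M\sqrt{4eD}\,\|\mu\|$ for every flow, and so $\|\Pi_{C_T}G\|\le M\sqrt{4eD}$. Integrating the union bound $\mathbb P(M^2>s)\le\min\{1,Ne^{-s/2}\}$ gives

$$\mathbb E\|\Pi_{C_T}G\|^2\le8eD\log(eN).\tag{21}$$

Now (20), (21) and Theorem 1 prove (6).

*The matching trees.* For $k\ge2$, start with $A(k,k)$ and attach $k$ further arms of $k$ vertices to each tip. The resulting tree is level-regular, with $N=1+k^2+k^3$ and $H=2k+1$. Since $R_i\ge1$ and $R(\beta)\ge e^{\beta k/2}$, formula (5) gives $\rho_T\lesssim\sqrt k$.

To bound $\omega$ from below, send one unit from the root and $1/k$ along each first-stage arm. From each first-stage tip, continue along the second-stage arm with the largest noise sum. This flow has squared norm $3$. Its expected inner product with $G$ is $\sqrt k$ times the expected maximum of $k$ independent standard normal variables. Hence $\omega\gtrsim\sqrt{k\log k}$.

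The vector $\bar\mu=\mathbb E\Pi_{C_T}G$ is a flow, and by symmetry it is constant on each level. Each level sum is at most $\bar\mu_o\le\omega$. For a leaf $u$, therefore, $\langle p_u,\bar\mu\rangle\le\omega R_H\le3\omega$. Taking $x=p_u/\sqrt H$ shows that $(\omega/\omega')^2\ge H/9$. By (20),

$$\rho_T^{\rm LR}\gtrsim\sqrt{k\log k}\gtrsim\sqrt{\log(eN)}\;\rho_T .$$

This finishes the proof of Theorem 3.

## 7 Scope, related work, and reproducibility

The results concern the zero null hypothesis, Euclidean separation and independent Gaussian noise of known level. The test uses $V$ only when $V<\sigma$. Its operation count excludes the computation of $D$ and of the measures $\nu_j$. The numerical constants are not optimized, and the extremal trees of Theorem 2 are extremal up to constant factors.

The closest earlier work is [5]. It determines the radius of the likelihood-ratio test for general cones, and the minimax radius for particular cones. These include the monotone cone, so the path rate in our table is essentially known. That paper also gives a product cone on which the likelihood-ratio test is suboptimal.

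Detection of a single path of constant amplitude was studied on the binary tree by Arias-Castro, Candès, Helgason and Zeitouni [6]. Berger and Peres [7] treat single trails on general infinite trees, and Addario-Berry, Broutin, Devroye and Lugosi [8] give bounds for general families of sets. A flow may split and leak at all scales, and to our knowledge its detection radius on a general tree was not known. The flow papers [1, 3, 4] concern estimation.

Several ideas in the proofs have precedents. Solving one extremal problem to obtain both a prior and a linearized likelihood statistic is the method of Ingster and Suslina [9], developed for product priors. The use of capacities in second-moment arguments on trees follows Lyons [10]. Lemma 4(ii) is the maximum-principle argument behind the strong capacitary inequality [11, Chapter 7]. The path splitting in Lemma 6 is related to the spine decompositions of [12]. The proof of (21) extends the broom estimate of [3, Section 3] to all trees, and the witness in Section 6 adapts those of [1, 3].

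No computer calculation is used. Theorems 1 and 2 are proved in full above, and Theorem 3 depends in addition on the cited formula (20).

## References

[1] S. Chatterjee and J. Lafferty, *Denoising flows on trees*, IEEE Trans. Inform. Theory **64** (2018), 1767–1783. Numbering follows arXiv:1602.08048.

[2] J. Lafferty, joint work with M. Xu and S. Chatterjee, *Shape constrained estimation in low and high dimensions*, Oberwolfach Reports **13** (2016), report 16/2016, 765–767.

[3] A. Ferudun, *Brooms can be easier than stars in tree-flow least squares*, preprint, 21 October 2026.

[4] S. Wang, *The minimax rate of denoising flows on trees*, arXiv:2609.14091 (2026).

[5] Y. Wei, M. J. Wainwright and A. Guntuboyina, *The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii*, Ann. Statist. **47** (2019), 994–1024. Numbering follows arXiv:1703.06810.

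[6] E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni, *Searching for a trail of evidence in a maze*, Ann. Statist. **36** (2008), 1726–1757.

[7] N. Berger and Y. Peres, *Detecting the trail of a random walker in a random scenery*, Electron. J. Probab. **18** (2013), no. 87.

[8] L. Addario-Berry, N. Broutin, L. Devroye and G. Lugosi, *On combinatorial testing problems*, Ann. Statist. **38** (2010), 3063–3092.

[9] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Lecture Notes in Statistics 169, Springer, 2003.

[10] R. Lyons, *Random walks, capacity and percolation on trees*, Ann. Probab. **20** (1992), 2043–2088.

[11] D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, 1996.

[12] R. Lyons, R. Pemantle and Y. Peres, *Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes*, Ann. Probab. **23** (1995), 1125–1138.
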